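# Positive spikes and Toeplitz matrices: a short proof of the deconvolution theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Parametric deconvolution recovers a baseline and finitely many positive spikes from Fourier coefficients. Its central theorem says that a Hermitian Toeplitz matrix of order $m+1$ whose smallest eigenvalue is simple comes from exactly one signal made of a real baseline and $m$ positive spikes on the circle. The spikes lie at the roots of the eigenvector, read as a polynomial. We prove this with one identity, obtained by dividing that polynomial by a linear factor. The identity puts the root on the unit circle, shows that it is simple, and makes its height positive. Summed over the roots, it gives all the Fourier coefficients. The proof uses no measure theory, extension of the data, matrix factorization or diagonalization. It also covers a smallest eigenvalue of multiplicity $\mu$, in which case there are $m+1-\mu$ spikes.

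**Running title: Positive spikes and Toeplitz matrices**

**Key words and phrases: Carathéodory representation, Lagrange interpolation, parametric deconvolution, spike-convolution model, Toeplitz matrix.**

# 1 Introduction

In DNA sequencing, the bases of a fragment appear as peaks in fluorescence traces, and diffusion makes neighboring peaks overlap. Li and Speed (2000) and Li (2001) model each color-corrected trace as a blurred train of positive spikes above a constant baseline. Their method divides the blur out of the first few Fourier coefficients and arranges the results in a Toeplitz matrix. It then reads the spike locations from an eigenvector for the smallest eigenvalue.

The method rests on Theorem 3.1 of Li (2001). Provided that this eigenvalue is simple, the theorem guarantees that the computed locations are real and distinct, and that the heights fitted to the Fourier coefficients are positive. It is a form of the representation theorem of Carathéodory (1911) and Carathéodory and Fejér (1911), which Pisarenko (1973) brought into signal processing.

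In this paper we prove the whole of that theorem from two basic facts: a complex polynomial splits into linear factors, and the smallest eigenvalue of a Hermitian matrix minimizes its Rayleigh quotient. The idea is that an eigenvector ought to vanish at every spike. Removing one of its roots should therefore give a polynomial that detects exactly one spike. The Toeplitz structure lets us verify this before we know that any spikes exist.

Section 2 reviews the earlier proofs and the ideas we take from them. Section 3 gives the theorem, its proof, and a comparison. Section 4 proves the fact about the Rayleigh quotient.

# 2 Earlier work

## 2.1 Proofs of the representation

Li (2001) extends the data to an infinite sequence by a recursion and proves by induction that every Toeplitz section is nonnegative definite. Herglotz's theorem then supplies a measure, which is shown to have exactly $m$ atoms. Connes and van Suijlekom (2025) locate the roots by constructing a positive functional on a quotient of the Laurent polynomials and passing to a $C^*$-algebra.

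Finite-dimensional proofs have long been known. That of Grenander and Szegő (1958), as summarized by Ciccariello and Cervellino (2006), defines a polynomial by a determinant. It treats in turn the roots, the weights, and the validity of the representation at every index. Curto and Fialkow (1991) approach truncated moment problems through the recursive structure of singular moment matrices.

The shortest proof we know is that of Yang and Xie (2018, Theorem 1), which follows an idea of Gurvits and Barnum (2002). It factors the nonnegative definite matrix as $VV^*$, finds a unitary matrix that shifts the rows of $V$, and diagonalizes that unitary matrix. We take this proof as our benchmark.

## 2.2 The ideas used here

The tools of our proof are classical. Factoring out a root and using shift invariance is a standard way to locate the zeros of prediction polynomials; see Landau (1987) and Vaidyanathan, Tuqan and Kirac (1997). For the zeros of Toeplitz eigenvectors, see Makhoul (1981).

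The closest earlier work is the polynomial approach of Grenander and Szegő. Our polynomial $U$ is theirs up to a scalar, and their formula for the weights already uses the quotients $U(z)/(z-a)$. Writing a weight as the squared norm of a Lagrange polynomial is the usual positivity argument in Gaussian quadrature; for the circle see Jones, Njåstad and Thron (1989). Identity (8) below is a form of the reproducing property of the Christoffel–Darboux kernel; see Simon (2008). Wong (2007) used the Christoffel–Darboux formula to study zeros on the circle.

Our contribution is the arrangement of the proof. We derive the reproducing property first, directly from the eigenvector equation and for all degrees up to $m$. The remaining steps then become substitutions into it.

# 3 The spike model and the deconvolution theorem

We begin with notation. Following Li (2001), let $SC(\delta;p;\mathbf A;\boldsymbol\tau)$ denote the signal

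$$x(t)=A_0+\sum_{j=1}^p A_j\,\delta(t-\tau_j).$$

The baseline $A_0$ is real, the heights $A_1,\dots,A_p$ are positive, and the locations $\tau_j$ are distinct points of $\mathbb R/2\pi\mathbb Z$. The order of the spikes is immaterial, and $p=0$ is allowed. With $z_j=e^{i\tau_j}$, the Fourier coefficients $g_k=\frac1{2\pi}\int x(t)e^{ikt}\,dt$ are given by

$$g_k-A_0\mathbf 1_{\{k=0\}}=\frac1{2\pi}\sum_{j=1}^pA_jz_j^k. \tag{1}$$

Fix $m\ge1$. For numbers $g_{-m},\dots,g_m$ with $g_{-k}=\overline{g_k}$, let $G_m$ be the Hermitian matrix with entry $g_{k-l}$ in row $l$ and column $k$, where $0\le k,l\le m$. We identify a vector $f=(f_0,\dots,f_m)^T$ with the polynomial $f(z)=\sum_k f_kz^k$, so that an eigenvector has a degree and roots. A star denotes the conjugate transpose.

We use Rayleigh's principle in the following form.

> **(R)** If $\lambda$ is the smallest eigenvalue of a Hermitian matrix $G$, then $f^*Gf\ge\lambda f^*f$ for all $f$, with equality exactly when $Gf=\lambda f$.

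## 3.1 The theorem and its proof

**Theorem 3.1**

1. *Let $G_m$ be formed from the Fourier coefficients of an $SC(\delta;p;\mathbf A;\boldsymbol\tau)$ with $p\le m$, and put $U(z)=\prod_{j=1}^p(z-z_j)$. Then the smallest eigenvalue of $G_m$ is $A_0$. Its eigenspace consists of the polynomial multiples of $U$ of degree at most $m$, and has dimension $m+1-p$. In particular, if $p=m$, then $A_0$ is simple with eigenvector $U$. The heights are the unique solution of*

$$\frac1{2\pi}\begin{pmatrix}1&\cdots&1\\ z_1&\cdots&z_p\\ \vdots&&\vdots\\ z_1^{p-1}&\cdots&z_p^{p-1}\end{pmatrix}\begin{pmatrix}A_1\\A_2\\ \vdots\\A_p\end{pmatrix}=\begin{pmatrix}g_0-A_0\\g_1\\ \vdots\\g_{p-1}\end{pmatrix}. \tag{2}$$

2. *Let $g_0\in\mathbb R$ and $g_1,\dots,g_m\in\mathbb C$ be arbitrary, and put $g_{-k}=\overline{g_k}$. Then exactly one $SC(\delta;p;\mathbf A;\boldsymbol\tau)$ with $p\le m$ has Fourier coefficients $g_0,\dots,g_m$. If the smallest eigenvalue of $G_m$ is simple, then $p=m$ and its eigenvector has $m$ distinct roots, all on the unit circle. These roots are the $e^{i\tau_j}$, and the solution of (2) is positive and gives the heights.*

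Theorem 3.1 of Li (2001) consists of part 1 with $p=m$ and part 2 with a simple eigenvalue.

**Proof.** For a real number $A_0$, define on polynomials of degree at most $m$ the Hermitian form

$$[f,h]=h^*(G_m-A_0I)f.$$

It is linear in $f$ and conjugate linear in $h$, and

$$[z^k,z^l]=g_{k-l}-A_0\mathbf 1_{\{k=l\}}. \tag{3}$$

Since (3) depends only on $k-l$,

$$[zf,zh]=[f,h]\qquad(\deg f,\ \deg h<m). \tag{4}$$

*Part 1.* By (1) and (3),

$$[f,f]=\frac1{2\pi}\sum_{j=1}^pA_j|f(z_j)|^2. \tag{5}$$

This is nonnegative and vanishes exactly on the multiples of $U$. These form a space of dimension $m+1-p\ge1$. By (R), $A_0$ is the smallest eigenvalue and this space is its eigenspace. System (2) is (1) for $0\le k<p$, and its Vandermonde matrix is invertible because the $z_j$ are distinct.

*Part 2.* Let $A_0$ be the smallest eigenvalue of $G_m$. Choose an eigenvector $U$ for $A_0$ of least degree, and call that degree $p$. Then $[f,U]=[U,f]=0$ for all $f$. If $p=0$, this says that $[z^k,1]=0$ for $0\le k\le m$, so the constant signal $A_0$ fits the data.

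Otherwise let $a$ be any root of $U$, and write $U=(z-a)q$. By minimality $q$ is not an eigenvector for $A_0$, so $[q,q]>0$ by (R). From (4) and $zq=aq+U$ we get the basic identity

$$[f,q]=[zf,zq]=\bar a\,[zf,q]\qquad(\deg f<m). \tag{6}$$

Taking $f=q$ gives $[q,q]=|a|^2[q,q]$, so **$a$ lies on the unit circle**. Thus (6) reads $[zf,q]=a[f,q]$. Applying this to $f=1,z,\dots,z^{m-1}$ gives $[z^k,q]=a^k[1,q]$ for $0\le k\le m$, that is,

$$[f,q]=f(a)\,[1,q]\qquad(\deg f\le m). \tag{7}$$

Taking $f=q$ in (7) shows that $q(a)\ne0$, so **$a$ is a simple root**. Put $L=q/q(a)$. Then (7) holds with $L$ in place of $q$, and $f=L$ gives $[1,L]=[L,L]$. Hence

$$[f,L]=[L,L]\,f(a)\quad(\deg f\le m),\qquad [L,L]>0. \tag{8}$$

So $U$ has $p$ distinct roots $z_j=e^{i\tau_j}$, each with its own polynomial $L_j$. The sum $L_1+\dots+L_p$ has degree less than $p$ and equals $1$ at every $z_j$, so it is the constant $1$. Adding the identities (8) with $f=z^k$ gives

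$$[z^k,1]=\sum_{j=1}^p[L_j,L_j]\,z_j^k\qquad(0\le k\le m).$$

By (3), this is (1) with the **positive heights** $A_j=2\pi[L_j,L_j]$. This proves existence.

The other assertions follow from part 1. In any signal with at most $m$ spikes that fits the data, the baseline is the smallest eigenvalue of $G_m$. The product $\prod_j(z-z_j)$ is its unique monic eigenvector of least degree, and the heights are determined by (2). So the signal is unique. If the eigenvalue is simple, then $m+1-p=1$, and every eigenvector for it is a scalar multiple of $\prod_{j=1}^m(z-z_j)$. ∎

## 3.2 Discussion and examples

Simplicity is partly a matter of judgment, so we list what three proofs use at each stage of the existence argument.

| Stage | Li (2001) | Yang and Xie (2018) | Section 3.1 |
|---|---|---|---|
| Construction | infinite extension, with positivity by induction | factorization $VV^*$, and the theorem that $XX^*=YY^*$ for matrices of equal size implies $Y=XQ$ with $Q$ unitary | division by $z-a$ |
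| Support on the circle | Herglotz's theorem | eigenvalues of $Q$ | $f=q$ in (6) |
| Distinct spikes with positive heights | decomposition of the measure, and a multiplicity argument | a rank argument | $f=q$ in (7) |
| Agreement with the data | Herglotz's theorem | spectral theorem for $Q$ | $\sum_jL_j=1$ |

The argument of Yang and Xie is also brief in print, but it quotes three theorems of matrix analysis. The proof above needs none of them. In the case of a simple eigenvalue the two proofs are related: their unitary matrix corresponds to multiplication by $z$ modulo $U$, and the $L_j$ are eigenvectors of that map. We never have to construct the map or find an orthonormal basis for it. Their method has the advantage of extending to block Toeplitz matrices, which we do not treat.

Compared with the classical polynomial approach, we need no determinants and no result relating the rank to the leading minors. There is also no separate step carrying the representation from the first $p$ coefficients to the rest, because (7) already holds up to degree $m$. Nor do we need the conjugate symmetry of the eigenvector or the nonvanishing of its end coefficients, with which Li's proof begins.

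For an example, take $m=2$ and $(g_0,g_1,g_2)=(4,\,1+2i,\,-1)$. The eigenvalues of $G_2$ are $1$ and $(11\pm\sqrt{17})/2$. Thus $A_0=1$, and the eigenvector is $U=(z-1)(z-i)$. The normalized quotients are

$$L_1=\frac{z-i}{1-i},\qquad L_2=\frac{z-1}{i-1},$$

and (3) gives $[L_1,L_1]=1$ and $[L_2,L_2]=2$. The signal is therefore $1+2\pi\,\delta(t)+4\pi\,\delta(t-\pi/2)$.

Two further examples explain the choices made above. For $(g_0,g_1,g_2)=(1,1,1)$, every polynomial $(z-1)(z-b)$ is an eigenvector for the smallest eigenvalue $0$. Taking the least degree removes the spurious root $b$. For $(g_0,g_1)=(1,-1)$, the single spike is at $\pi$. Locations must therefore range over the whole circle, and cannot be restricted to the open interval $(-\pi,\pi)$.

# 4 Appendix

We include the standard proof of (R), to show that it too needs no diagonalization.

**Proof of (R):** Let $\lambda$ be the minimum of $f^*Gf$ on the unit sphere, and put $H=G-\lambda I$. Then $f^*Hf\ge0$ for all $f$, so no eigenvalue of $G$ is below $\lambda$. Suppose that $f^*Hf=0$, and put $h=Hf$. For every real $t$,

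$$0\le(f+th)^*H(f+th)=2t\,h^*h+t^2\,h^*Hh.$$

Small negative values of $t$ force $h=0$, that is, $Gf=\lambda f$. Conversely, $Gf=\lambda f$ implies $f^*Hf=0$. The minimum is attained, so $\lambda$ is an eigenvalue, and hence the smallest one. ∎

### References

Carathéodory, C. (1911). Über den Variabilitätsbereich der Fourier'schen Konstanten von positiven harmonischen Funktionen. *Rend. Circ. Mat. Palermo* **32**, 193–217.

Carathéodory, C. and Fejér, L. (1911). Über den Zusammenhang der Extremen von harmonischen Funktionen mit ihren Koeffizienten und über den Picard-Landau'schen Satz. *Rend. Circ. Mat. Palermo* **32**, 218–239.

Ciccariello, S. and Cervellino, A. (2006). Generalization of a theorem of Carathéodory. arXiv:math-ph/0605011.

Connes, A. and van Suijlekom, W. D. (2025). Quadratic forms, real zeros and echoes of the spectral action. arXiv:2511.23257.

Curto, R. E. and Fialkow, L. A. (1991). Recursiveness, positivity, and truncated moment problems. *Houston J. Math.* **17**, 603–635.

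Grenander, U. and Szegő, G. (1958). *Toeplitz Forms and Their Applications*. University of California Press, Berkeley.

Gurvits, L. and Barnum, H. (2002). Largest separable balls around the maximally mixed bipartite quantum state. *Phys. Rev. A* **66**, 062311.

Jones, W. B., Njåstad, O. and Thron, W. J. (1989). Moment theory, orthogonal polynomials, quadrature, and continued fractions associated with the unit circle. *Bull. London Math. Soc.* **21**, 113–152.

Landau, H. J. (1987). Maximum entropy and the moment problem. *Bull. Amer. Math. Soc.* **16**, 47–77.

Li, L. (2001). DNA sequencing and parametric deconvolution. Manuscript dated July 10, 2001, Florida State University.

Li, L. and Speed, T. P. (2000). Parametric deconvolution of positive spike trains. *Ann. Statist.* **28**, 1279–1301.

Makhoul, J. (1981). On the eigenvectors of symmetric Toeplitz matrices. *IEEE Trans. Acoust. Speech Signal Process.* **29**, 868–872.

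Pisarenko, V. F. (1973). The retrieval of harmonics from a covariance function. *Geophys. J. Roy. Astron. Soc.* **33**, 347–366.

Simon, B. (2008). The Christoffel–Darboux kernel. arXiv:0806.1528.

Vaidyanathan, P. P., Tuqan, J. and Kirac, A. (1997). On the minimum phase property of prediction-error polynomials. *IEEE Signal Process. Lett.* **4**, 126–127.

Wong, M. L. (2007). First and second kind paraorthogonal polynomials and their zeros. *J. Approx. Theory* **146**, 282–293.

Yang, Z. and Xie, L. (2018). Frequency-selective Vandermonde decomposition of Toeplitz matrices with applications. *Signal Processing* **142**, 157–167. arXiv:1605.02431.
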